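# The Worst-Case Exponent of the Randomly Rotated Ordered Partition over Distributions of Polynomial Spread

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask how far the ordered partition of Kim and Park is from being distribution free. Fix $d\ge2$, and draw $n$ training samples and a test sample independently from an atomless distribution on $\mathbb R^d$ whose spread (roughly, the ratio of largest to smallest distances) is polynomial in $n$. With $n^{1/d}$ partitions per axis, an exact nearest neighbor search can visit $\Omega(n^{1-1/d})$ nodes on average. We prove that one random rotation of the axes reduces the worst case, up to logarithmic factors, to exactly $n^{\lfloor d^2/4\rfloor/d^2}$. The exponent is thus at most $1/4$ in every dimension. The corresponding order for $k$ neighbors is found for every $k$. No choice of the numbers of partitions brings the exponent below $1/6$, and unequal choices attain $1/6$ for $d=2$ and $d=3$.**

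*Index Terms*—**Distribution-free bounds, incidence estimates, $k$ nearest neighbors, ordered partition, random rotation, search tree.**

## I. Introduction

Nearest neighbor rules are used when little is known about the distribution of the data. It is therefore desirable that the cost of finding the neighbors should also depend little on that distribution.

Kim and Park [1] designed the ordered partition with this aim. The samples are cut into slabs of equal population along the first axis, each slab is cut along the second axis, and so on, every axis being used once. The same tiling later appeared in sort-tile-recursive packing [2]. They derived a constant expected cost for uniform samples, observed a similar cost for normal samples, and described the method as "rather distribution free." They did not consider which distributions are least favorable.

Friedman *et al.* [3] gave a heuristic analysis of the $k$-d tree. Bazzani and Dasgupta [4] proved that, with high probability, its exact search visits $2^{O(d)}$ cells when the samples are uniform and the cells hold at least logarithmically many samples. Maneewongvatana and Mount [5] treated samples clustered in low-dimensional flats.

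Vempala [6] showed that a random rotation makes the cell diameters of a $k$-d tree adapt to the intrinsic dimension. Dasgupta and Sinha [7] bounded the failure probability of randomized trees searched without backtracking. These results do not bound the cost of an exact search.

Clarkson [8] introduced different structures, which are efficient when the test sample is exchangeable with the training samples, with a logarithmic dependence on the distance ratio. We adopt essentially his model. Our subject is the ordered partition itself, and we do not claim that it outperforms structures designed for that model.

This correspondence determines the worst case of the ordered partition, with its search procedure unchanged. Let $d$ be fixed, let the spread be polynomial, and let each axis have $n^{1/d}$ partitions. After a random rotation, the largest expected number of nodes visited in finding $k$ neighbors is, up to logarithmic factors,

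$$\Phi(n,k)=\max_{0\le s\le d}\;k^{s/d}\,n^{s(d-s)/d^2},\tag{1}$$

where $s$ is an integer. In particular, $\Phi(n,1)=n^{\alpha_d}$ with $\alpha_d=\lfloor d^2/4\rfloor/d^2\le1/4$. We know of no earlier distribution-free bound for this search with an exponent below $1-1/d$, and with fixed axes no such bound is possible.

The proof has two parts. First, the cost of the depth-first search is reduced to a count of incidences between a bounded density and thin boxes. Second, this count is averaged over the rotation by an estimate that allows the boxes to depend on the rotation arbitrarily. The estimate uses the pair counting familiar from projection theorems [9] and from lines cutting disjoint disks [10]. It also uses a high-low frequency decomposition in the manner of Guth, Solomon, and Wang [11].

Section II specifies the algorithm. The upper bounds are proved in Section III, and Section IV contains the lower bounds and conclusions.

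## II. Search Procedure

The $n\ge2$ training samples and the test sample $x$ are independent, with a common atomless distribution $\mu$. Let $1\le k\le n$, and let $r_k(x)$ be the distance from $x$ to its $k$th nearest training sample. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$.

*Preprocessing:* Choose an orthonormal frame $\theta=(e_1,\dots,e_d)$ uniformly at random, independently of the samples, and write $z_i=z\cdot e_i$. Almost surely no two samples share a coordinate. Fix positive integers $p_i$ with $p_1\cdots p_d=n$, and put $m_j=p_{j+1}\cdots p_d$. The choice made in [1] is $p_i=n^{1/d}$.

The root, at level $0$, holds all training samples. A node at level $j-1$ sorts its samples on coordinate $j$ and divides them among $p_j$ sons, each receiving $m_j$ consecutive samples. For $j<d$, the $p_j-1$ separating thresholds cut the real line into half-open intervals, one for each son. For $j=d$, a son is terminal and holds one sample $y$, and its interval is the point $\{y_d\}$.

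Let $u$ be a node at level $j$, with ancestors $u_0,\dots,u_j=u$. Denote the interval of $u_i$ by $I_i(u)$, and put $I_i(u)=\mathbb R$ for $i>j$. The region of $u$ is $R(u)=\prod_iI_i(u)$.

*Searching:* The current radius $\rho$ is the $k$th smallest distance computed so far. It is infinite until $k$ distances have been computed. The following procedure is called at the root.

```
procedure VISIT(u, j);
  if j = d then compute the distance to the sample of u, update rho
  else for each son v of u, in increasing order of the distance from
       x[j+1] to its interval (a son containing x[j+1] first), do
         if dist(x, R(v)) < rho then VISIT(v, j+1) else return
```

This is the search of [1], with the increment in its formula (4) understood to be zero when the coordinate lies in the interval. Let $N$ be the number of nodes visited. Then $k\le N\le dn+1$, and the running time is $O(N\log n)$.

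We use two consequences of the fact that $\rho$ decreases to $r_k(x)$.

**(P1)** Every node $u$ with $\operatorname{dist}(x,R(u))<r_k(x)$ is visited.

**(P2)** Suppose $u$ is visited with current radius $\rho$. Among the samples held by the siblings that precede $u_i$ in the search order, fewer than $k$ are at distance less than $\rho$ from $x$.

For (P2), note that each such sample has either been examined or been discarded as lying at distance at least $\rho$.

## III. Performance Analysis

We say that $\mu$ has *spread at most* $\Delta\ge1$ if, for some $\delta>0$, independent samples $x,x'$ satisfy

$$P(\delta\le|x-x'|\le\delta\Delta)\ge1-n^{-2}.\tag{2}$$

Put $L=\log(2n\Delta)$. For example, a fixed bounded density with a finite moment of some positive order has polynomial spread, and then $L=O(\log n)$.

For a fixed vector $z\ne0$, a set $S$ of at most $d-1$ indices, and numbers $a_i>0$, the random frame satisfies

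$$P(|z_i|\le a_i\text{ for all }i\in S)\lesssim\prod_{i\in S}\frac{a_i}{|z|}.\tag{3}$$

To see this, discard the conditions with $a_i\ge|z|/(2\sqrt d)$. The remaining coordinates of $z/|z|$ are confined to the ball of radius $1/2$, where their joint density is bounded.

### A. Incidences with Thin Boxes

For $T\subseteq\{1,\dots,d\}$, write $s=|T|$ and $\sigma=s/d$. A *$T$-flat* is a translate of the span of $\{e_i:i\in T\}$.

**Lemma 1.** *Fix $T$, a function $0\le f\le h$ with integral $M<\infty$, and a list $Y$ of $m$ points. For each frame $\theta$, let a sublist $Y_\theta$ be given, with a box $B_y\ni y$ aligned with $\theta$ for each $y\in Y_\theta$. Assume that*

*(a) all sides have length between $1$ and $\Lambda$, and those in the directions $T$ have length at most a constant $c_0$;*

*(b) every $T$-flat meets at most $K$ of the boxes, counted with multiplicity.*

*Then, with a constant depending only on $d$ and $c_0$,*

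$$E_\theta\sum_{y\in Y_\theta}\int_{B_y}f\;\lesssim\;(\log2\Lambda)^{d-1}(hm)^{\sigma}(KM)^{1-\sigma}.\tag{4}$$

*Proof:* We may assume $hmKM>0$. If $s=0$, the sum is at most $KM$ by (b). If $s=d$, it is $\lesssim hm$ by (a).

*Case $d/2\le s<d$.* Classify the pairs $(y,z)$ with $z\in B_y$ by the least power of two $D\ge1$ such that $|z-y|\le D$. There are $\lesssim\log2\Lambda$ classes.

Fix $D$ and a grid of cubes $Q$ of side $D$ that does not depend on $\theta$. Let $m_Q$ count the points of $Y$ in $Q$. Let $M_Q=\int_{3Q}f$, where $3Q$ is the concentric cube of side $3D$. Let $J_Q$ be the expected contribution of the pairs in this class with $y\in Q$. Then

$$J_Q\lesssim m_QM_QD^{-s},\qquad J_Q\lesssim hKD^{d-s},\qquad J_Q\lesssim hm_QD^{d-s}.\tag{5}$$

The first bound is trivial for $D=1$. For $D>1$ it follows from (3), because $z\in B_y$ forces $|z_i-y_i|\le c_0$ for $i\in T$. For the second, integrate over the $T$-flats meeting $3Q$. They form a family of $(d-s)$-dimensional measure $\lesssim D^{d-s}$, and each meets the boxes in total $s$-volume $\lesssim K$. The third holds because $B_y\cap3Q$ has volume $\lesssim D^{d-s}$.

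Take the geometric mean of the three bounds with weights $1-\sigma$, $1-\sigma$, and $2\sigma-1$. The powers of $D$ cancel, leaving

$$J_Q\lesssim(hm_Q)^\sigma(KM_Q)^{1-\sigma}.$$

Since $\sum m_Q=m$ and $\sum M_Q=3^dM$, Hölder's inequality and summation over $D$ give (4).

*Case $0<s<d/2$.* Classify the boxes by powers of two $\ell_i$, $i\notin T$, such that side $i$ has length in $(\ell_i/2,\ell_i]$. There are $\lesssim(\log2\Lambda)^{d-1}$ classes. Fix one class, and restrict all sums over $y$ to it. Put $V=\prod_{i\notin T}\ell_i$, and put $\ell_i=c_0$ for $i\in T$.

A prism with sides $\ell_i$ for $i\notin T$, unbounded in the directions $T$, contains $\lesssim K$ of the points $y$. Indeed, project the prism and the boxes of these points along the $T$-flats. The projected boxes have volume $\gtrsim V$, lie in the tripled projection of the prism, and overlap at most $K$ times.

Suppose the Fourier transform of $G$ is supported where $|\xi_i|\le1/\ell_i$ for $i\notin T$ and $|\xi_i|\le2/t$ for $i\in T$, with $t>0$. Then

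$$\sum_y|G(y)|^\kappa\lesssim\frac{K}{Vt^s}\int|G|^\kappa,\qquad\kappa=1,2.\tag{6}$$

To verify (6), rescale so that a box with sides $\ell_i$ ($i\notin T$) and $t$ ($i\in T$) becomes a unit cube. Now $G=G*\eta$ for a fixed Schwartz function $\eta$, so $|G|^\kappa\lesssim|G|^\kappa*|\eta|$. Every unit cube contains $\lesssim K$ points, so $\sum_y|\eta(y-z)|\lesssim K$ for all $z$. This proves (6).

Choose an even nonnegative Schwartz function $\varphi$ that is at least $1$ on $[-1,1]^d$ and has $\hat\varphi$ supported in $[-1,1]^d$. Put $\varphi_\theta(z)=\varphi(z_1/\ell_1,\dots,z_d/\ell_d)$. Then $\int_{B_y}f\le(f*\varphi_\theta)(y)$.

Choose also a radial Schwartz function $\psi$ with $\hat\psi=1$ for $|\xi|\le1$ and $\hat\psi=0$ for $|\xi|\ge2$. Put $\psi_t(z)=t^{-d}\psi(z/t)$ and

$$\tau=\left(\frac{KM}{hm}\right)^{1/d}.$$

We decompose

$$f*\varphi_\theta=G_*+\sum_{t=\tau/2,\,\tau/4,\dots}G_t,$$

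where $G_*=f*\psi_\tau*\varphi_\theta$ and $G_t=f*(\psi_t-\psi_{2t})*\varphi_\theta$. Only finitely many terms are nonzero.

Since $\int|G_*|\lesssim VM$, (6) gives

$$\sum_y|G_*(y)|\lesssim KM\tau^{-s}=(hm)^\sigma(KM)^{1-\sigma}.\tag{7}$$

The transform of $G_t$ vanishes unless $1/(2t)\le|\xi|\le2/t$. Also $|\hat\varphi_\theta|\lesssim V$, and $f$ does not depend on $\theta$. By Plancherel's theorem, (3), and $\int f^2\le hM$,

$$E\int|G_t|^2\lesssim V^2\int_{|\xi|\ge1/(2t)}|\hat f(\xi)|^2\,P\big(|\xi_i|\le1/\ell_i\text{ for }i\notin T\big)\,d\xi\lesssim Vt^{d-s}hM.$$

By (6) and the Cauchy-Schwarz inequality,

$$E\sum_y|G_t(y)|\lesssim(mKhM)^{1/2}\,t^{d/2-s}.\tag{8}$$

As $s<d/2$, the sum of (8) over $t$ is $\lesssim(mKhM)^{1/2}\tau^{d/2-s}$, which equals the right side of (7). Summing over the classes gives (4). ∎

### B. The Number of Visited Nodes

The current radius depends on the frame and on the history of the search, while $f$ in Lemma 1 must depend on neither. We now construct a suitable $f$.

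Put $\nu=n\mu$ and $h=C(k+\log n)$, with $C$ large. Call the training set *good* if every box containing fewer than $k$ training samples has $\nu$-measure at most $h$. Here a box may have any orientation, and its faces may be open or closed.

The relative deviation inequality of Vapnik and Chervonenkis [12] states that

$$P\left(\sup_A\frac{\mu(A)-\mu_n(A)}{\sqrt{\mu(A)}}>\epsilon\right)\le4\,\Pi(2n)\,e^{-n\epsilon^2/4},$$

where $\mu_n$ is the empirical measure and $\Pi$ is the growth function of the class of sets. Boxes are intersections of $2d$ half-spaces, so $\Pi$ is polynomial. Take $\epsilon^2$ to be a large multiple of $(\log n)/n$. With probability at least $1-1/n$, every box $A$ with $\nu(A)>h$ then contains at least $\nu(A)/2\ge k$ samples, and the training set is good.

Call $x$ *regular* if all its distances to the training samples lie in $[\delta,\delta\Delta]$. By (2), this fails with probability at most $1/n$. Bad training sets and irregular test samples therefore contribute $\lesssim1$ to $E[N]$. Fix a good training set for which regular points exist.

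At most $dk+1$ nodes are visited with $\rho=\infty$, and at most $d+1$ regions contain $x$. For $r=\delta,2\delta,4\delta,\dots$, up to $\delta\Delta$, let $A_r(u)$ be the set of regular $x\notin R(u)$ whose search visits $u$ with $r\le\rho<2r$. Then

$$\int_{\text{regular}}N\,d\mu\lesssim k+\frac1n\sum_r\sum_u\nu(A_r(u)).\tag{9}$$

There are $\lesssim L$ values of $r$. Fix one, rescale so that $r=1$, and write $A(u)$ for $A_r(u)$. We claim that every unit cube $Q$ satisfies

$$\nu(A(u)\cap Q)\lesssim h.\tag{10}$$

It suffices to treat a cube $Q'$ aligned with $\theta$ and of diameter less than $1$. Divide the points $x\in A(u)\cap Q'$ into at most $2d$ classes, according to the first index $i$ with $x_i\notin I_i(u)$ and the side of $I_i(u)$ on which $x_i$ lies. Consider a class on the left side; the right side is treated in the same way. Put

$$H_x=\{z\in R(u_{i-1})\cap Q':\ z_i\ge x_i\text{ and }z_i\text{ lies to the left of }I_i(u)\}.$$

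A training sample in $H_x$ belongs to a sibling that precedes $u_i$ in the search from $x$. Its distance from $x$ is less than $1\le\rho$. By (P2), the box $H_x$ contains fewer than $k$ samples, so $\nu(H_x)\le h$. The boxes $H_x$ of one class are nested and cover the class. This proves (10).

Fix a grid of unit cubes that does not depend on $\theta$, and define

$$f(z)=\min\{h,\nu(Q)\}\quad\text{for }z\text{ in the grid cube }Q.$$

Then $f\le h$ and $\int f\le n$, and $f$ does not depend on $\theta$.

Put $b=2+\sqrt d$. Let $W$ be the cube aligned with $\theta$, centered at the first training sample, with half-side $2\Delta+b$. Since $\delta\le1$ after rescaling, all training samples and regular points are within $2\Delta$ of its center. Put

$$B(u)=\{z\in W:\operatorname{dist}(z_i,I_i(u))\le b\text{ for all }i\}.$$

This box contains the samples of $u$ and every grid cube meeting $A(u)$. Its sides have lengths between $2b$ and $4\Delta+2b$. By (10),

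$$\nu(A(u))\lesssim\int_{B(u)}f.\tag{11}$$

The *type* of $u$ is the set $T$ of indices $i$ for which $I_i(u)$ has length at most $1$. Let $S(j,T)$ be the sum of the right side of (11) over the nodes of level $j$ and type $T$. Put $P_T=\prod_{i\in T}p_i$ and $j(T)=\max T$, with $j(\emptyset)=0$.

At most $2b+2$ disjoint intervals of length greater than $1$ come within $b$ of a given number. This has two consequences. First, $S(j,T)\lesssim S(j-1,T)$ for $j>j(T)$, so it suffices to bound $S(j(T),T)$. Second, a $T$-flat meets $\lesssim P_T$ of the boxes of type $T$ at any one level. Indeed, a path to such a node has at most $p_i$ choices at a level $i\in T$, and at most $2b+2$ at any other level.

Let $j=j(T)$, and assign $B(u)$ to each of the $m_j$ samples of every node $u$ of level $j$ and type $T$. Lemma 1 applies, with $Y$ the training set, $c_0=1+2b$, and $K\lesssim m_jP_T$. Dividing by $m_j$ gives

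$$E_\theta\,S(j,T)\lesssim L^{d-1}\,n\,(h/m_j)^\sigma P_T^{1-\sigma}.\tag{12}$$

Combine (9), (11), and (12), and use $h\lesssim kL$. The term $k$ in (9) is absorbed by the type $T=\{1,\dots,d\}$. We have proved the following.

**Theorem 1.** *Let $\mu$ be atomless with spread at most $\Delta$. With a uniformly random frame, for every $k$ and all $p_1,\dots,p_d$,*

$$E[N]\lesssim L^{d+1}\max_{T}\left(\frac{k}{m_{j(T)}}\right)^{|T|/d}P_T^{\,1-|T|/d}.\tag{13}$$

*In particular, if every $p_i=n^{1/d}$, then $E[N]\lesssim L^{d+1}\Phi(n,k)$.*

### C. Unequal Numbers of Partitions

Let $k=1$. For $d=2$ and $(p_1,p_2)=(n^{2/3},n^{1/3})$, the maximum in (13) is $n^{1/6}$.

For $d=3$, let $n=q^4$ and $(p_1,p_2,p_3)=(q^2,q,q)$. The terms in (13) are as follows.

| $T$ | $\emptyset,\ \{1,2,3\}$ | $\{2\},\ \{1,2\}$ | $\{1\},\ \{3\},\ \{2,3\}$ | $\{1,3\}$ |
|---|---|---|---|---|
| Term | $1$ | $q^{1/3}$ | $q^{2/3}$ | $q$ |

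Only the last exceeds $n^{1/6}=q^{2/3}$. We improve (12) for this type by treating each slab as a planar problem.

Condition on $e_1$. This determines the nodes of level $1$ and leaves $(e_2,e_3)$ a uniform frame of $e_1^\perp$. For each node $v$ of level $1$ and type $\{1\}$, define

$$f_v(z')=\int_{\operatorname{dist}(t,I_1(v))\le b}f(te_1+z')\,dt\lesssim h,\qquad z'\in e_1^\perp.$$

Project to $e_1^\perp$ the boxes $B(u)$ of the terminal nodes of type $\{1,3\}$ below $v$. Their contribution to $S(3,\{1,3\})$ is at most the sum of the integrals of $f_v$ over the resulting rectangles. A line parallel to $e_3$ meets $\lesssim q$ of these rectangles, each in length $\lesssim1$.

Let $c_v$ be a coordinatewise median of the projected samples of $v$, in an orthonormal basis determined by $e_1$ alone. Put $\lambda=q^{5/3}$. The part of $f_v$ within distance $\lambda$ of $c_v$ contributes $\lesssim hq\lambda$, by integration over the lines parallel to $e_3$. Let $M_v$ be the integral of the remaining part. By Lemma 1 in the plane, its conditional expected contribution is $\lesssim L(hq^3M_v)^{1/2}$.

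If $z=te_1+z'$ is counted in $M_v$, then at least half of the $q^2$ samples $y$ of $v$ satisfy $|z-y|\ge\lambda/\sqrt2$. All of them satisfy $|z_1-y_1|\le b+1$. By (3), applied to $e_1$,

$$\frac{q^2}{2}\,E\sum_vM_v\le\sum_y\int_{|z-y|\ge\lambda/\sqrt2}f(z)\,P(|z_1-y_1|\le b+1)\,dz\lesssim\frac{n^2}{\lambda}.$$

There are at most $q^2$ nodes $v$. The Cauchy-Schwarz inequality now gives

$$E\,S(3,\{1,3\})\lesssim hq^3\lambda+L(hq^3)^{1/2}\left(q^2\cdot\frac{q^6}{\lambda}\right)^{1/2}\lesssim L^2\,n\,q^{2/3}.\tag{14}$$

Using (14) for this type and (12) for the others proves the next result.

**Theorem 2.** *Let $\mu$ be atomless with spread at most $\Delta$, let $k=1$, and let the frame be uniformly random. If the numbers of partitions are $(n^{2/3},n^{1/3})$ for $d=2$, or $(n^{1/2},n^{1/4},n^{1/4})$ for $d=3$, then $E[N]\lesssim L^{d+1}n^{1/6}$.*

## IV. Unfavorable Distributions and Conclusions

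The lower bounds use only (P1) and $N\ge k$. They therefore hold also for a best-first traversal of the same regions.

*A single ball:* Suppose $\mu$ is uniform on a unit ball, to which it gives mass $w$, and is arbitrary elsewhere. Suppose $nw\ge Ck$, with $C$ large. Fix $x$ within $1/2$ of the center, and an orthogonal projection $\pi$ of rank $s$, where $1\le s<d$. With probability at least $1/2$,

$$\#\{\text{training samples }y\text{ in the ball}:|\pi(x-y)|<r_k(x)\}\gtrsim k^{s/d}(nw)^{1-s/d}.\tag{15}$$

To prove this, put $t=(k/(4nw))^{1/d}\le1/2$. The expected number of samples within $t$ of $x$ is $k/4$. By Markov's inequality, $r_k(x)>t$ with probability at least $3/4$. The number of samples in the ball with $|\pi(x-y)|\le t$ is binomial with mean $\gtrsim nwt^s$, and this mean is at least $16$ when $C$ is large. By Chebyshev's inequality, the number is at least half its mean with probability at least $3/4$. This gives (15).

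Fix a level $a$ with $1\le a<d$. Take $w=1$, and let $\pi$ project on the first $a$ coordinates. The node of level $a$ holding $y$ is at distance at most $|\pi(x-y)|$ from $x$, and it holds $m_a$ samples. Hence the uniform distribution on a ball has

$$E[N]\gtrsim k^{a/d}n^{1-a/d}/m_a.\tag{16}$$

When $n<Ck$, (16) follows instead from $N\ge k$.

*A string of balls:* Consider unit balls centered at $\omega,2\omega,3\omega,\dots$. By (3), if $|\omega|$ is a large constant, then with probability at least $1/2$ we have $|\omega_i|>2$ for every $i$. Fix such a frame. A hyperplane perpendicular to an axis meets at most one ball.

Suppose that $J\ge4n/m_a$ of the balls each carry uniform mass $w$. The levels $1,\dots,a$ use $n/m_a-1$ thresholds in all. For every training set, at least three quarters of the $J$ balls therefore lie entirely in a single region of level $a$.

Let $x$ and $y$ lie in such a ball. The terminal region of $y$ contains the point $(x_1,\dots,x_a,y_{a+1},\dots,y_d)$. Its distance from $x$ is thus at most $|\pi(x-y)|$, where $\pi$ now projects on the last $d-a$ coordinates.

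The test sample falls within $1/2$ of one of the $J$ centers with probability $2^{-d}Jw$. Given this, its ball is uniform among the $J$ balls and independent of the training set. With conditional probability at least $1/4$, that ball lies in a single region of level $a$ and (15) holds. By (P1),

$$E[N]\gtrsim Jw\,k^{1-a/d}(nw)^{a/d}.\tag{17}$$

Again the case $nw<Ck$ follows from $N\ge k$. With $J=4n/m_a$ and $w=1/J$,

$$E[N]\gtrsim k^{1-a/d}m_a^{a/d}.\tag{18}$$

The distributions in (16) and (18) have diameter $\lesssim n$ and satisfy $P(|x-x'|<1/n)\le n^{-d}$. Their spread is therefore $\lesssim n^2$.

If every $p_i=n^{1/d}$, then (18) is the term $s=d-a$ of (1). The terms $s=0$ and $s=d$ are at most $k$.

For arbitrary $p_i$ and $k=1$, put $a=\lfloor d/2\rfloor$ and $\beta=a/d\in[1/3,1/2]$. The larger of the bounds (16) and (18) is

$$\max\{n^{1-\beta}/m_a,\ m_a^{\beta}\}\ge n^{\beta(1-\beta)/(1+\beta)}\ge n^{1/6}.$$

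The unfavorable distribution need not depend on $n$. Divide an infinite string into consecutive blocks of $2^i$ balls, $i\ge1$, and give each ball of block $i$ mass proportional to $2^{-(1+\varepsilon/2)i}$. This density is bounded and has finite moments of order less than $\varepsilon/2$. For $p_1=\dots=p_d$, apply (17) with $k=1$ and $a=\lfloor d/2\rfloor$ to the block whose size $J$ lies in $[4n/m_a,8n/m_a)$. The resulting bound is at least $c_{d,\varepsilon}J^{-\varepsilon}m_a^{a/d}$, and $J\le8n$. These estimates prove the following.

**Theorem 3.** *Let $d\ge2$, and let the frame be uniformly random.*

*(i) If every $p_i=n^{1/d}$, then for each $n$ and $k$ some density of spread $\lesssim n^2$ has $E[N]\gtrsim\Phi(n,k)$.*

*(ii) For $k=1$ and any $p_1,\dots,p_d$, some density of spread $\lesssim n^2$ has $E[N]\gtrsim n^{1/6}$.*

*(iii) For each $\varepsilon>0$ there is one bounded density, of polynomial spread, for which $k=1$ and $p_i=n^{1/d}$ give $E[N]\ge c_{d,\varepsilon}n^{\alpha_d-\varepsilon}$ for every $d$th power $n$.*

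*The two assumptions:* Neither the rotation nor a restriction on the spread can be omitted. Let $k=1$ and $p_i=n^{1/d}$.

First keep the axes fixed, and let $\mu$ be uniform on $[0,1/(4n\sqrt d)]^{d-1}\times[0,1]$, which has spread $\lesssim n^2$. The last coordinate shows that $r_1(x)>1/(4n)$ with probability at least $1/2$. Every region of level $d-1$ is within $1/(4n)$ of $x$. Thus $E[N]\ge n^{1-1/d}/2$.

Next let the frame be random, and let $\mu$ be the law of $e^U\omega$, where $\omega$ is a unit vector and $U$ is uniform on $[0,Cn]$. With probability at least $1/(4d)$, the following three events all occur:

- $|\omega_d|\ge1/\sqrt d$;
- at least half of the training samples have smaller $U$ than $x$;
- no training sample has its $U$ within $C/8$ of that of $x$.

Then $r_1(x)\ge(1-e^{-C/8})|x|$. Every node of level $d-1$ holding one of the smaller samples is within $\sqrt{1-1/d}\,|x|$ of $x$. For large $C$ all these nodes are visited, and again $E[N]\gtrsim n^{1-1/d}$.

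*Conclusions:* Partitions of equal population do not make the search cost independent of the distribution. The early axes may be spent on separating clusters, after which they cannot prune anything within a cluster. Theorems 1 and 3 show that, in fixed dimension and for polynomial spread, no distribution does more harm than this, up to logarithmic factors, once the axes are randomly rotated. For the choice $p_i=n^{1/d}$ of [1], the worst-case exponent is exactly $\lfloor d^2/4\rfloor/d^2$. For the best numbers of partitions chosen in advance, it is exactly $1/6$ when $d=2$ or $3$. For $d\ge4$ it lies between $1/6$ and $\lfloor d^2/4\rfloor/d^2$, and we have not determined its value.
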